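# THE TIME SCALE OF ALTERNATE MINIMIZATION FOR VARIATIONAL DECONVOLUTION AND IMPULSIVE NOISE REMOVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images degraded by blur and impulsive noise can be restored by alternate minimization of an Ambrosio–Tortorelli functional with edge width $\epsilon$ and residual diffusivity $o_\epsilon$. We study this iteration as $\epsilon\to0$, with $\epsilon^3\ll o_\epsilon\ll\epsilon$, and show that it is governed by the time step $\tau=\frac{15}{4}\epsilon^2\sqrt{o_\epsilon}$. For arbitrary images in any dimension, $O(\gamma^{-2}\tau^{-1})$ iterations bring the inner variation of the functional below $\gamma$, provided that the initial energy is bounded and the gray values remain $O(\sqrt{\epsilon/o_\epsilon})$. The last condition is automatic in the absence of blur. For one-dimensional signals and radially symmetric images, with a bounded kernel of bounded variation and well-prepared initial data, the iterates converge on the time scale $t=n\tau$ to a gradient flow of the Mumford–Shah functional, as long as the edge configuration does not degenerate. The edges move by mean curvature plus a fidelity force. It follows that the order $\tau^{-1}$ is optimal in every dimension.

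**Key words.** variational image deconvolution, alternate minimization, iteration complexity, sharp interface limit

**AMS subject classifications.** 49N45, 65K10, 35B25

**1. Introduction.** Image restoration with Mumford–Shah regularization [15] usually involves two approximations. First, the edge set is replaced by the edge field of Ambrosio and Tortorelli [2], of width $\epsilon$, and a small constant $o_\epsilon$ is added to the diffusivity. Then the resulting nonlinear system is replaced by a sequence of linear ones. The first step is justified by $\Gamma$-convergence, which concerns global minimizers that the iteration need not find. The second is justified at fixed $\epsilon$. Neither tells us what the iteration does for the Mumford–Shah problem. Where does it take the edges, and how many steps does it need?

We consider the deconvolution method of Bar, Sochen and Kiryati [6], which combines alternate minimization with a lagged fixed point iteration as in [17]. They analyzed it for fixed $\epsilon$ in [7]. Alternate minimization is also a standard solver in phase-field fracture, where it was studied for fixed $\epsilon$ in [8, 1]. The limit $\epsilon\to0$ of exact critical points was treated in one dimension in [12, 14], and in higher dimensions, under energy convergence hypotheses, in [4, 5]. The $L^2$ gradient flows of [11, 3, 16] are different evolutions from the algorithm. Closest in spirit to our question is the work of Dondl *et al* [10], who found an effective time step of order $\epsilon^2$ for convex-concave splitting of the Allen–Cahn equation.

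In the present study we show that, for $\epsilon^3\ll o_\epsilon\ll\epsilon$, the time step of alternate minimization is
$$\tau=\tfrac{15}{4}\,\epsilon^2\sqrt{o_\epsilon},$$
however many inner fixed point iterations are made. Thus $o_\epsilon$, which leaves no trace in the $\Gamma$-limit, sets the speed of the algorithm.

Theorem 1 holds for arbitrary images and any initial guess of bounded energy. It states that at most $O(\gamma^{-2}\tau^{-1})$ iterates have inner variation larger than $\gamma$, as long as the gray values are $O(\sqrt{\epsilon/o_\epsilon})$. Nothing is assumed about the edges.

Theorem 2 concerns one-dimensional or radial data, kernels in $BV\cap L^\infty$, and well-prepared initial guesses. Until the edge configuration degenerates, the $n$th iterate follows the Mumford–Shah gradient flow at time $n\tau$. This is a counterpart, for the algorithm, of the radial Allen–Cahn theorem of Bronsard and Kohn [9]. It shows that the order $\tau^{-1}$ in Theorem 1 is attained; for $o_\epsilon=\epsilon^2$ this order is $\epsilon^{-3}$. We do not prove the law of motion for images without symmetry.

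**2. Problem Statement.** Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain and $g:\Omega\to[0,1]$ the measurable observed image. The blur operator is $Hu=(h*u)|_\Omega$, where $u$ is extended by zero. We assume that $h\ge0$ is bounded, $\int h=1$ and $H1\not\equiv0$. Up to the end of Section 4, $H=I$ is also allowed. The robust fidelity term and its derivative are
$$\Phi(u)=\int_\Omega S(u),\qquad S(u)=\sqrt{(Hu-g)^2+\eta},\qquad \Phi'(u)=H^*\frac{Hu-g}{S(u)} .$$
The Mumford–Shah restoration functional
$$\mathcal F(u,K)=\Phi(u)+\beta\int_{\Omega\setminus K}|\nabla u|^2+\alpha\mathcal H^{N-1}(K)\tag{2.1}$$
is approximated by
$$\mathcal F_\epsilon(u,v)=\Phi(u)+\beta\int_\Omega(v^2+o_\epsilon)|\nabla u|^2+\alpha\int_\Omega\Big(\epsilon|\nabla v|^2+\frac{(1-v)^2}{4\epsilon}\Big).\tag{2.2}$$
The parameters $\alpha,\beta,\eta>0$ are fixed. Throughout the paper $\epsilon$ is small and
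$$\frac{o_\epsilon}{\epsilon}\to0,\qquad\frac{\epsilon^3}{o_\epsilon}\to0,\qquad\delta:=\sqrt{o_\epsilon},\qquad\tau:=\tfrac{15}4\epsilon^2\delta.\tag{2.3}$$
Positive constants $c,C$ do not depend on $\epsilon$ or on the iteration number.

Equilibrium of the edges in (2.1) is expressed by inner variations, and it is the inner variation of (2.2) that passes to the limit in [4, 5]. We therefore use it as the residual. If $\phi_s$ is the flow of $\xi\in C_c^2(\Omega;\mathbb R^N)$, set
$$\mathcal I(u,v;\xi)=\frac d{ds}\Big|_{s=0}\mathcal F_\epsilon(u\circ\phi_s,v\circ\phi_s),\qquad\mathcal R(u,v)=\sup_{\|\xi\|_{C^2}\le1}|\mathcal I(u,v;\xi)|.$$

**3. Iterative Algorithm.** Starting from a Lipschitz image $u^0$, the algorithm of [6, 7] repeats two steps, with Neumann boundary conditions.

1. Solve for $v^{n+1}$:
$$-\alpha\epsilon\Delta v^{n+1}+\beta|\nabla u^n|^2v^{n+1}=\frac{\alpha}{4\epsilon}(1-v^{n+1}).\tag{3.1}$$
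2. Set $u^{n+1,0}=u^n$ and iterate on $l$:
$$2\beta\,\nabla\cdot\big(((v^{n+1})^2+\delta^2)\nabla u^{n+1,l+1}\big)=H^*\frac{Hu^{n+1,l+1}-g}{S(u^{n+1,l})}.\tag{3.2}$$

The image $u^{n+1}$ is the result of any positive number of inner iterations, which may depend on $n$ and $\epsilon$. It may also be the exact minimizer of $\mathcal F_\epsilon(\cdot,v^{n+1})$. Let $\bar u^n$ be the inner iterate preceding $u^n$, with $\bar u^n=u^n$ for an exact minimizer. Then
$$2\beta\,\nabla\cdot\big(((v^n)^2+\delta^2)\nabla u^n\big)=f^n,\qquad f^n:=H^*p^n,\quad p^n:=\frac{Hu^n-g}{S(\bar u^n)}.\tag{3.3}$$
We write $\mathcal F_0=\mathcal F_\epsilon(u^0,v^1)$ and, for $n\ge1$,
$$\mathcal F_n=\mathcal F_\epsilon(u^n,v^n),\qquad\mathcal R_n=\mathcal R(u^n,v^n),\qquad D_n=\mathcal F_{n-1}-\mathcal F_{n+1}.$$

LEMMA 1. *Let $\mathcal F_0\le M$. The sequence $\mathcal F_n$ is nonincreasing, so $\sum D_n\le2M$. For $n\geq1$ we have $u^n,v^n\in C^1(\bar\Omega)$, $0\le v^n\le1$, and*
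$$\int_\Omega\alpha\epsilon|\nabla(v^{n+1}-v^n)|^2+\Big(\beta|\nabla u^n|^2+\frac\alpha{4\epsilon}\Big)(v^{n+1}-v^n)^2\le D_n,\tag{3.4}$$
$$\|f^n\|_{L^\infty}\le C,\qquad\|f^n-\Phi'(u^n)\|_{L^2}\le C\sqrt{D_n}.\tag{3.5}$$

*Proof.* Step 1 minimizes a quadratic functional, and the left side of (3.4) is the resulting decrease. With $\bar S=S(u^{n+1,l})$, equation (3.2) minimizes the coercive quadratic functional obtained by replacing $S$ with
$$\frac{S^2+\bar S^2}{2\bar S}=S+\frac{(S-\bar S)^2}{2\bar S}.$$
Hence an inner iteration lowers $\mathcal F_\epsilon$ by at least $\int(S-\bar S)^2/2\bar S$. For the iteration that produces $u^n$ we have $|p^n-(Hu^n-g)/S|\le|S-\bar S|/\bar S$. Since $\bar S\ge\sqrt\eta$, this gives the second bound in (3.5) and $\|p^n\|_{L^2}\le C$.

The first bound follows when $h$ is bounded. When $H=I$, it follows from $0\le u^n\le1$, which holds by the maximum principle. The maximum principle also gives $0\le v^n\le1$. Regularity follows inductively from $W^{2,p}$ estimates. □

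**4. An Iteration Bound for Arbitrary Images.** Testing the equations with $\xi\cdot\nabla u$ and $\xi\cdot\nabla v$ would require uniform bounds on second derivatives, which we do not have. Instead we use the fact that the gradient terms of (2.2) form the Dirichlet energy of a map into a negatively curved surface. Convexity of such energies along geodesics, and comparison of a map with its translates, are classical tools for harmonic maps; see [13]. Other harmonic map techniques were applied to (2.2) in [4], to prove regularity for fixed $\epsilon$.

Let $\Sigma$ be the $(v,\theta)$ plane with the metric $dv^2+\rho^2d\theta^2$, where $\rho=\sqrt{v^2+\delta^2}$. This is a helicoid. It is complete and simply connected, with curvature $-\delta^2/\rho^4$, so its exponential maps are diffeomorphisms. With
$$\theta=\sqrt{\beta/(\alpha\epsilon)}\;u,\qquad w=(v,\theta):\Omega\to\Sigma,$$
the regularizer in (2.2) equals $\alpha\epsilon\int\big(|\nabla w|^2+(1-v)^2/4\epsilon^2\big)$.

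For a vector field $X$ along $w$, let $X_1,X_2$ be its components in the orthonormal frame $\partial_v,\rho^{-1}\partial_\theta$. Its covariant derivative is
$$\nabla^wX=\Big(\nabla X_1-\frac v\rho X_2\nabla\theta,\ \ \nabla X_2+\frac v\rho X_1\nabla\theta\Big).\tag{4.1}$$

LEMMA 2. *Let $w,\tilde w\in C^1(\Omega;\Sigma)$ and $X=\exp_w^{-1}\tilde w$. Suppose that $|X|\le\Lambda$, where $\Lambda\ge1$, and put*
$$b=|\nabla\tilde w|^2-|\nabla w|^2-2\langle\nabla w,\nabla^wX\rangle .$$
*Then, almost everywhere,*
$$\big|\nabla|X|\big|^2\le b,\qquad\big|(d\exp_w)_X^{-1}\nabla\tilde w-\nabla w\big|^2\le b,\qquad|\nabla^wX|^2\le\frac{C\Lambda}\delta\,b,\tag{4.2}$$
$$|\rho X_1\nabla\theta-X_2\nabla v|^2\le C\Lambda\delta\,b\quad\text{on }\{|v|\le\delta\}.\tag{4.3}$$

*Proof.* Where $X=0$ we have $b=|\nabla^wX|^2=|\nabla\tilde w-\nabla w|^2$, and the claims hold. Elsewhere fix a coordinate direction. The field $\partial_i\exp_w(tX)$, $0\le t\le1$, is a Jacobi field with end values $\partial_iw$, $\partial_i\tilde w$ and initial derivative $\nabla^w_iX$. Its tangential component is affine in $t$. It contributes $(\partial_i|X|)^2$ to $b$ and to each left side in (4.2).

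The normal component $j$ satisfies $j''=kj$, where $0\le k(t)\le\kappa^2$ and $\kappa=|X|/\delta$. Let $A\ge1$ be the value at $t=1$ of the solution with initial data $(0,1)$, and let
$$\mu=\min\Big\{\int_0^1(z'^2+kz^2)\,dt:\ z(0)=1,\ z(1)=0\Big\}.$$
Then $1\le\mu\le\kappa\coth\kappa\le1+\kappa$ and $j'(0)=j(1)/A-\mu j(0)$. The contribution of $j$ to $b$ is
$$j(1)^2-j(0)^2-2j(0)j'(0)\ \ge\ \big(j(1)/A-j(0)\big)^2+2(\mu-1)j(0)^2.\tag{4.4}$$
The normal component of $(d\exp_w)_X^{-1}\partial_i\tilde w$ is $j(1)/A$. Moreover,
$$j'(0)^2\le2(j(1)/A-j(0))^2+2(\mu-1)^2j(0)^2 .$$
Together with (4.4), these facts prove (4.2).

Now let $|v|\le\delta$ and $t_0=\min(1,1/\kappa)$. For $t\le t_0$ the geodesic stays in $\{|v|\le2\delta\}$, so $k\ge\kappa^2/25$. The minimizer $z$ satisfies $\mu-1=\int_0^1((z'+1)^2+kz^2)$. If $z\ge\frac14$ on $[0,t_0/2]$, the second term contributes at least $c\kappa^2t_0$. Otherwise the first contributes at least $c/t_0$. In both cases
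$$\mu-1\ge c\min(\kappa^2,\kappa)\ge\frac{c|X|^2}{\Lambda\delta}.$$
Since $|X||j(0)|=|\rho X_1\partial_i\theta-X_2\partial_iv|$, (4.3) follows from (4.4). □

For the rest of this section, $w=(v,\theta)$ corresponds to $(u^n,v^n)$ with $n\ge1$, and $d=v^{n+1}-v^n$. Define
$$a(\psi,\zeta)=\int_\Omega\nabla\psi\cdot\nabla\zeta+\Big(|\nabla\theta|^2+\frac1{4\epsilon^2}\Big)\psi\zeta,\qquad L=\frac{a(d,d)}\delta .$$
By (3.4), $L\le CD_n/(\epsilon\delta)$.

LEMMA 3. *In the situation of Lemma 2, let $X$ have compact support and let $B=\int b$. Then*
$$a(X_1,X_1)\le\frac C\delta\Big(\Lambda B+\epsilon^{-2}\|X\|_{L^2}^2+\Lambda^2L\Big).$$

*Proof.* Put $\chi=|X|$ and $Q=B+\epsilon^{-2}\|X\|^2_{L^2}$. By (4.2), $\int|\nabla\chi|^2\le Q$. Each of the functions $z=v^n$ and $z=v^{n+1}$ solves an equation
$$-\Delta z+\nu=\frac{1-z}{4\epsilon^2},\qquad\nu\ge0,$$
and for $z=v^{n+1}$ we have $\nu=v^{n+1}|\nabla\theta|^2$. Testing successively with $z\chi^2$, $\chi^2$ and $(\delta-z)_+\chi^2$ gives
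$$\int|\nabla z|^2\chi^2\le CQ,\qquad\int\nu\chi^2\le CQ,\qquad\int_{\{z<\delta\}}|\nabla z|^2\chi^2\le C\delta Q.\tag{4.5}$$
By (4.1), and since $v^2/\rho^2\ge\frac12$ where $v\ge\delta$,
$$a(X_1,X_1)\le2\int|\nabla^wX|^2+C\int\frac{v^2}{\rho^2}|\nabla\theta|^2\chi^2+\int_{\{v<\delta\}}|\nabla\theta|^2X_1^2+Q .$$
The first term is at most $C\Lambda B/\delta$ by (4.2). For the second we use
$$\frac{v^2}{\rho^2}\le\min\Big(1,\frac{v^2}{\delta^2}\Big)\le\frac{2v^{n+1}}\delta+\frac{2d^2}{\delta^2}.$$
With (4.5), this bounds it by $C(Q+\Lambda^2L)/\delta$. By (4.3), the third integrand is at most $C\delta^{-2}(\Lambda\delta b+|\nabla v|^2\chi^2)$. Its integral is at most $C(\Lambda B+Q)/\delta$, again by (4.5). □

THEOREM 1. *Assume (2.3) and $\mathcal F_0\le M$. There is a constant $C$, depending only on $\Omega,H,\alpha,\beta,\eta$ and $M$, such that*
$$\mathcal R_n^2\le C\Big(1+\sqrt{o_\epsilon/\epsilon}\ \operatorname{osc}u^n\Big)\frac{D_n}\tau\qquad(n\ge1).\tag{4.6}$$
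*In particular, for every $\gamma>0$, at most $C\gamma^{-2}\tau^{-1}$ of the iterates with $\operatorname{osc}u^n\le M\sqrt{\epsilon/o_\epsilon}$ satisfy $\mathcal R_n>\gamma$.*

*Proof.* By (4.1),
$$\langle\nabla w,\nabla^wX\rangle=\nabla v\cdot\nabla X_1+v|\nabla\theta|^2X_1+\rho^2\nabla\theta\cdot\nabla(X_2/\rho).$$
Equations (3.1) and (3.3) therefore give
$$\int\langle\nabla w,\nabla^wX\rangle=\int\langle G,X\rangle-a(d,X_1),\qquad G=\Big(\frac{1-v}{4\epsilon^2},\ -\frac{f^n}{2\rho\sqrt{\alpha\beta\epsilon}}\Big).\tag{4.7}$$
The energy bound yields $\int|\nabla w|^2\le C/\epsilon$ and $\int(1-v)^2\le C\epsilon$. In particular $|\{v<\frac12\}|\le C\epsilon$, so $\int\rho^{-2}\le C(1+\epsilon/\delta^2)\le C\epsilon^{-2}$. Hence $\|G\|^2_{L^2}\le C\epsilon^{-3}$.

Let $\|\xi\|_{C^2}\le1$, $w_s=w\circ\phi_s$ and $I(s)=\int|\nabla w_s|^2$. A change of variables shows that $I(s)=I(0)+sI'(0)+O(s^2/\epsilon)$ for $|s|\le1$, and that $|I'(0)|\le C/\epsilon$. We have
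$$\mathcal I(u^n,v^n;\xi)=\alpha\epsilon\,\Gamma+\int(\Phi'(u^n)-f^n)\,\xi\cdot\nabla u^n,\qquad\Gamma:=I'(0)-2\int\langle G,\xi\cdot\nabla w\rangle .$$
By (3.5), the term containing $f^n$ is at most $C\sqrt{D_n}/\delta\le C\sqrt{D_n/\tau}$ in modulus. It remains to bound $\Gamma$. Replacing $\xi$ by $-\xi$ if necessary, assume $\Gamma\le0$.

Apply Lemma 2 with $\tilde w=w_t$, and denote the resulting quantities by $X^t$ and $B(t)\geq0$. Joining two points through the axis $v=0$ shows that we may take $\Lambda=2+\delta\operatorname{osc}\theta$. By (4.7),
$$B(t)+t|\Gamma|=-2\int\langle G,X^t-t\,\xi\cdot\nabla w\rangle+2a(d,X_1^t)+O(t^2/\epsilon).\tag{4.8}$$

Fix $0<s\le1$. Let $0\le t\le s$ and $B^*=\max_{[0,s]}B$. Since $\partial_tw_t=\xi\cdot\nabla w_t$, we have $\|X^t\|^2_{L^2}\le Cs^2/\epsilon$ and
$$\partial_tX^t=(d\exp_w)_{X^t}^{-1}(\xi\cdot\nabla w_t).$$
The second inequality in (4.2) then gives $\|X^t-t\,\xi\cdot\nabla w\|_{L^2}\le s\sqrt{B^*}$. So the first term on the right of (4.8) is at most $B^*/4+Cs^2\epsilon^{-3}$. By Lemma 3, the second is at most
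$$C\sqrt L\,\big(\Lambda B^*+s^2\epsilon^{-3}+\Lambda^2L\big)^{1/2}\le B^*/4+C\big(\Lambda L+s^2\epsilon^{-3}\big).$$
Taking the maximum over $t$ in (4.8) gives $B^*\le C(\Lambda L+s^2\epsilon^{-3})$. Taking $t=s$ now gives
$$|\Gamma|\le C\big(\Lambda L/s+s\epsilon^{-3}\big).$$
If $\Lambda L\epsilon^3\le1$, optimization in $s$ yields $|\Gamma|\le C(\Lambda L\epsilon^{-3})^{1/2}$. Otherwise the same bound follows from $|\Gamma|\le C\epsilon^{-2}$. Thus
$$(\epsilon\Gamma)^2\le\frac{C\Lambda L}\epsilon\le\frac{C\Lambda D_n}{\epsilon^2\delta},$$
which proves (4.6). The last assertion follows from $\sum D_n\le2M$. □

The bound $\operatorname{osc}u^n\le C\sqrt{\epsilon/o_\epsilon}$ is automatic if $H=I$, since then $0\le u^n\le1$. It is also automatic if $N=1$, since $\int|\nabla u^n|\le C(\int\rho^{-2})^{1/2}$.

**5. Convergence to the Mumford–Shah Flow.** In this section $h\in BV\cap L^\infty$, which includes the pill-box and Gaussian kernels. We consider two cases:

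- $N=1$ and $\Omega=(0,1)$, with no symmetry assumption;
- $N\ge2$, $\Omega$ is the unit ball, and $g,h,u^0$ are radial.

All iterates are then functions of $r\in(0,1)$. The volume element is $m(r)\,dr$, with $m=1$ or $m=|\mathbb S^{N-1}|r^{N-1}$ respectively. Note that $H$ maps $L^1$ into $L^\infty$, and that $H^*$ maps bounded functions to Lipschitz functions.

A vector $x$ with $0<x_1<\dots<x_k<1$ defines the edge set $K_x=\bigcup_i\{r=x_i\}$ and cells $\Omega_0,\dots,\Omega_k$. We use the maximum norm for such vectors. Let $\mathcal X_x$ be the space of functions of $r$ that are $H^1$ in each cell, and put
$$\mathcal B(U)=\Phi(U)+\beta\int_{\Omega\setminus K_x}|\nabla U|^2 .$$
Suppose that $H1_{\Omega_0},\dots,H1_{\Omega_k}$ are linearly independent. Poincaré's inequality then gives $\|U\|_{\mathcal X_x}\le C(\|\nabla U\|_{L^2}+\|HU\|_{L^1})$, locally uniformly in $x$. Hence $\mathcal B$ is coercive and uniformly convex on bounded sets, and has a unique minimizer $U_x$.

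We call $x$ *admissible* if this independence holds and all jumps $[U_x]_i=U_x(x_i+)-U_x(x_i-)$ are nonzero. Set $E(x)=\mathcal F(U_x,K_x)$ and $f_x=\Phi'(U_x)$. The limit evolution will be
$$\dot x_i=\mathcal V_i(x):=-\frac{N-1}{x_i}+\frac1\alpha f_x(x_i)\,[U_x]_i .\tag{5.1}$$
The next lemma shows that (5.1) is the gradient flow of $E$ for the metric $\alpha\int_{K_x}(\text{normal velocity})^2$.

LEMMA 4. *The admissible set is open. On it, $\mathcal V$ and $x\mapsto U_x\in L^1$ are locally Lipschitz, and $\partial_iE=-\alpha m(x_i)\mathcal V_i$.*

*Proof.* Pull nearby spaces $\mathcal X_x$ back to a fixed one by radial diffeomorphisms depending smoothly on $x$. A displacement of size $s$ changes $U$ by $O(s\|U\|_{\mathcal X_x})$ in $L^1$, and hence changes $HU$ by the same order in $L^\infty$. The gradient of the pulled back functional is therefore Lipschitz in $x$. By uniform convexity, so is its minimizer. This proves the openness and Lipschitz claims.

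Let $\xi=\xi(r)$ be a radial field supported in $0<r<1$. The same $L^\infty$ estimate gives
$$\Phi(U\circ\phi_s)-\Phi(U)=\int\Phi'(U)(U\circ\phi_s-U)+O(s^2).$$
So the inner variation of (2.1) at $U=U_x$ is
$$\int_0^1\big(f_x\xi U_rm+\beta U_r^2(m\xi_r-m_r\xi)\big)dr+\sum_i\xi(x_i)\big(mf_x[U]_i-\alpha m_r\big)(x_i).\tag{5.2}$$
The integral vanishes, because $2\beta(mU_r)_r=mf_x$ and $U_r(x_i\pm)=0$. The edges of $U\circ\phi_s$ lie at $\phi_{-s}(x_i)$, and $U_x$ is a minimizer for fixed edges. Hence (5.2) equals $-\sum_i\xi(x_i)\partial_iE$. □

Initial guesses $u^0=u^0_\epsilon$ are *well prepared* at an admissible $x^0$ if

- $u^0\to U_{x^0}$ in $L^1$ and $\limsup\mathcal F_0\le E(x^0)$;
- $|u^0_r|\le C$ outside intervals $|r-z_i^0|\le C\epsilon$, where $z^0\to x^0$.

For example, replace each jump of $U_{x^0}$ by linear interpolation on an interval of length $\delta\sqrt\epsilon$. The energy condition follows by comparing $v^1$ with $1-e^{-t/2\epsilon}$, where $t$ is the distance to these intervals.

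From now on the data are well prepared at a point $x^0$ of a compact admissible set $\mathcal K$. All terms $o(1)$ are uniform in $n$. To verify such uniformity, it suffices to consider arbitrary sequences $\epsilon\to0$, $n=n(\epsilon)$, and to pass to subsequences. Integrating (3.3) shows that the flux $\sigma=((v^n)^2+\delta^2)u_r^n$ satisfies
$$2\beta(m\sigma)_r=mf^n,\qquad|\sigma|+|\sigma_r|\le C.\tag{5.3}$$

Let $I_i=[x_i^0-2\lambda,x_i^0+2\lambda]$. For $n\geq 1$, let $z_i^n$ be a minimum point of $v^n$ in $I_i$, and let $J_i^n=[z_i^n-\sqrt\epsilon,z_i^n+\sqrt\epsilon]$. Let $n_*\le\infty$ be the first index with $|z^n-x^0|>\lambda$. We first show that edges are neither created nor lost.

LEMMA 5. *There is $\lambda>0$, the same for all $x^0\in\mathcal K$, such that the following holds for $1\le n\le n_*$.*

(i) *$v^n(z_i^n)\le C\sqrt\epsilon$ and $|z^n-z^{n-1}|\le C\epsilon$.*

(ii) *At distance $t\ge C\epsilon$ from the points $z_i^n$ we have $v^n>\frac12$, $|u^n_r|\le C$, and*
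$$1-v^n+\epsilon|v_r^n|\le C\epsilon+Ce^{-ct/\epsilon}.$$

(iii) *If $r\in I_i$ and $v^n(r)\le\frac1{40}$, then $v^n<\frac1{20}$ between $r$ and $z_i^n$.*

(iv) *$\|u^n\|_{L^1}\le C$ and $\int_0^1|u_r^n|\,dr\le C\sqrt\epsilon/\delta$. The increment of $u^n$ across $J_i^n$ has modulus between $c$ and $C$, and*
$$\mathcal F_n\ge E(z^n)+c\|u^n-U_{z^n}\|_{L^1}^2-o(1).$$

*Proof.* Take $\lambda$ so small that the $I_i$ are disjoint and all $x\in\prod I_i$ lie in a fixed compact admissible set. The induction hypothesis is that $|u_r^{n-1}|\le C_1$ outside the intervals $|r-z_i^{n-1}|\le C_1\epsilon$, and that $u^{n-1}$ oscillates by at least $c_1$ on each of them. For suitable $C_1,c_1$ it holds when $n=1$.

Outside these intervals, $\zeta=1-v^n$ satisfies $|-4\epsilon^2\Delta\zeta+\zeta|\le C\epsilon$. Compare $\zeta$ with the supersolution
$$C\epsilon+\epsilon r^2+C\sum_i\exp\big(-|r^2-(z_i^{n-1})^2|/8\epsilon\big),$$
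and use gradient estimates at scale $\epsilon$. This gives the bounds on $v^n$ in (ii), with distances measured from $z^{n-1}$. On each exceptional interval $\int(u_r^{n-1})^2\ge c/\epsilon$, so $\mathcal F_\epsilon(u^{n-1},v^n)\le C$ forces $\min v^n\le C\sqrt\epsilon$ there. Claims (i) and (ii) follow, using (5.3) for the bound on $u^n_r$.

Since $\delta^2\int|\nabla u^n|^2\le C$, the variation of $u^n$ on these intervals of length $O(\epsilon)$ is at most $C\sqrt\epsilon/\delta$. Let $\tilde u\in\mathcal X_{z^n}$ equal $u^n$ outside the $J_i^n$ and be constant on each half of $J_i^n$. By (2.3),
$$\|u^n-\tilde u\|_{L^1}\le C\epsilon+C\epsilon^{3/2}/\delta\to0.$$
Consequently
$$\mathcal F_n\ge\mathcal B(\tilde u)+\alpha\sum_i\int_{J_i^n}(1-v^n)|v_r^n|\,m\,dr-o(1).\tag{5.4}$$
Each integral is at least $m(z_i^n)-o(1)$, and it gains a further $m(z^n_i)/25$ if (iii) fails. By coercivity $\tilde u$ is bounded in $\mathcal X_{z^n}$, so
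$$\mathcal B(\tilde u)\ge\mathcal B(U_{z^n})+c\|\tilde u-U_{z^n}\|^2_{\mathcal X_{z^n}} .$$
On the other hand, $\mathcal F_n\le\mathcal F_0\le E(z^n)+C\lambda+o(1)$. The constants in these last two inequalities depend on $\mathcal K$ but not on $C_1,c_1$. For small $\lambda$ we conclude that (iii) holds and that the jumps of $\tilde u$ are at least half those of $U_{z^n}$ in modulus. This proves (iv).

Finally, (iii) and $\int(1-v^n)^2\le C\epsilon$ show that $\{v^n\le\frac1{40}\}$ lies within $C'\epsilon$ of the points $z^n_i$. Elsewhere $|u_r^n|\le C'$ by (5.3). The constant $C'$ and the lower bound for the jumps do not depend on $C_1,c_1$. The induction therefore closes if $C_1$ was chosen large and $c_1$ small. □

By (3.4) and one-dimensional interpolation,
$$\|v^{n+1}-v^n\|_{L^\infty(I_i)}\le C\sqrt{D_n}.\tag{5.5}$$
Call an index $1\le n<n_*$ *regular* if $D_n\le\epsilon^{1/4}\delta$. Fix a regular $n$ and an edge $i$, and magnify:
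$$y=\frac{r-z_i^{n+1}}{2\epsilon\delta},\qquad V=\frac{v^n}\delta,\qquad W=\frac{v^{n+1}}\delta,\qquad d=W-V,\qquad q=\frac{2\sigma}{\delta}\sqrt{\frac{\beta\epsilon}\alpha}.$$
Primes now denote $d/dy$, and $\theta=\sqrt{\beta/(\alpha\epsilon)}\,u^n$ as before. Let $J$ be the image of $J_i^{n+1}$. Let $Y=\{|y|\le C/\delta\}$ be so large that Lemma 5(ii) applies to both $n$ and $n+1$ on $J\setminus Y$.

Put $\mu=2\epsilon\delta(N-1)/r$ and $\kappa=\sqrt{D_n/\delta}\le\epsilon^{1/8}$. Equations (3.1), (5.3) and (3.4) give
$$W''+\mu W'=\theta'^2W-\delta(1-\delta W),\qquad\theta'=\frac q{1+V^2},\tag{5.6}$$
$$|q|\le\frac{C\sqrt\epsilon}\delta,\qquad|q'|\le C\epsilon^{3/2},\qquad\int_J(d'^2+\theta'^2d^2)\,dy\le C\kappa^2.\tag{5.7}$$
In particular $q=q_0+o(1)$ on $Y$, where $q_0=q(0)$.

At this magnification the edge field has a long flat bottom, bounded by two copies of a universal profile. The proof uses an approximate version of the first integral employed for exact critical points in [12].

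LEMMA 6. *For regular $n$ there is an interval $A=[a_-,a_+]\ni0$ with $c\le\sqrt\epsilon\,|A|\le C$ such that:*

(i) *$q^2=1+o(1)$ on $Y$, $|W'|\le C$ on $J$, and $\int_J|\theta'|\le C/\sqrt\epsilon$.*

(ii) *$W\ge c\operatorname{dist}(y,A)$ on $Y$. On $A$ we have $V\le1$ and $W\le2\delta+Ce^{-\operatorname{dist}(y,\partial A)/2}$.*

(iii) *$\int_Ad^2\le C\kappa^2$, and $|d|\le C\kappa(1+W)$ on $J$.*

(iv) *$W(a_\pm\pm y)\to W_*(y)$ in $C^1_{loc}(\mathbb R)$, where $W_*'=W_*/\sqrt{1+W_*^2}$ and $W_*(0)=1/\sqrt3$.*

*Proof.* By Lemma 5(ii), $\int_J\delta(1-\delta W)\le C$, and both $W'$ and $1-\delta W$ are $O(\epsilon)$ at the ends of $J$. Also $\int_J\mu\le C\sqrt\epsilon$. Integrating (5.6) with the weight $m$ gives
$$\int_J\theta'^2W+\sup_J|W'|+\int_J|W''|\le C.\tag{5.8}$$

*Step 1: the first integral.* Let
$$P=W'^2+\frac{q^2}{1+V^2}-(1-\delta W)^2,\qquad\Theta^2=\sup_J\frac{q^2}{1+V^2}.$$
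Then $P=O(\epsilon)$ at the ends of $J$, and
$$P'=-2\mu W'^2+2q'\theta'+2\theta'^2(dW'+Vd').$$
The first two terms are $o(1)$ in $L^1(J)$, since $\int_J|\theta'|\le C/\delta$ by Lemma 5(iv). By (5.7), the $L^1$ norm of the third is at most
$$C\kappa\,\Theta\Big(\int_J\frac{W'^2}{1+V^2}+\int_J\frac{\theta'^2V^2}{1+V^2}\Big)^{1/2}.$$
The second integral is bounded because $V^2/(1+V^2)\le2W+2d^2$. The first equals
$$\int_JW'(\arctan V)'+\int_J\frac{W'd'}{1+V^2},$$
so it is bounded by integration by parts, (5.8) and Young's inequality. Thus $\sup|P|\le o(1)+C\kappa\Theta$. Since $\Theta^2\le1+\sup|P|$, we obtain
$$\sup_J|P|=o(1),\qquad\Theta\le1+o(1).\tag{5.9}$$

*Step 2: the interval $A$.* We have $W'(0)=0$ and $\delta W(0)=o(1)$. Where $\delta W=\frac14$, (5.5), (5.7) and (5.9) give $W'^2=\frac9{16}+o(1)$. Let $a_-<0<a_+$ be the points nearest to $0$ at which $|W'|=\frac12$. Then $\delta W<\frac14$ on $A$, and (5.9) gives $q^2/(1+V^2)\ge\frac14$ there. Hence $\delta V\le C\sqrt\epsilon$ and $\delta W=o(1)$ on $A$. Using (5.9) again,
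$$\tfrac34-o(1)\le\frac{q^2}{1+V^2}\le1+o(1)\quad\text{on }A.\tag{5.10}$$

By (5.6), $W'(y_2)-W'(y_1)\ge-\delta(y_2-y_1)-o(1)$ whenever $y_1<y_2$. Suppose that $W'(a_+)=-\frac12$. Then $W'\le-\frac14$ on the preceding interval of length $1/(5\delta)$. That interval cannot contain $0$, so it lies in $A$, contradicting $\delta W=o(1)$. The point $a_-$ is treated in the same way. Hence $W'(a_\pm)=\pm\frac12$.

It follows that $\pm W'\ge\frac14$ over a length $1/(5\delta)$ beyond $a_\pm$. There $\delta W$ reaches $\frac1{20}$, and farther out it exceeds $\frac1{40}$ by Lemma 5(iii). So $W\ge ct$ on $Y$, where $t=\operatorname{dist}(y,A)$. Likewise $1+V\ge c(1+t)$ on $Y$: for $t\le1/(5\delta)$ use $|d(y)-d(a_\pm)|\le C\kappa\sqrt t$, and beyond that use (5.5).

*Step 3: the flux.* We have $|\theta'|\le\Theta/\sqrt{1+V^2}$, and $u_r^n$ is bounded outside $Y$. Therefore $\int_{J\setminus A}|\theta'|\le C\log(1/\delta)$. The increment of $\theta$ across $J$ is of exact order $\epsilon^{-1/2}$, by Lemma 5. By (5.10), $|q_0|\ge\frac45$, and on $A$ the function $\theta'$ has constant sign and modulus comparable to $1/|q_0|$. Hence $|A|$ is comparable to $|q_0|/\sqrt\epsilon$.

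By (5.7) and (5.8), $\int_A(W+d^2)\le Cq_0^2$. The mean of $V$ over $A$ is thus $o(|q_0|)$. Applying (5.10) at a point where $V$ does not exceed its mean gives $q_0^2\le1+o(1)$. Applying (5.9) at $y=0$ gives $q_0^2\ge1-o(1)$. This proves (i) and the bounds on $|A|$.

Now (5.10) gives $V\le1$ and $\theta'^2\ge\frac12$ on $A$. So $\|d\|_{H^1(A)}\le C\kappa$, and $|d|\le C\kappa(1+\sqrt t)$ on $Y$. Together with (5.5), this proves (iii). On $A$ we have $W''+\mu W'\ge W/2-\delta$, and the comparison principle completes (ii).

Finally, (5.9) gives $W(a_\pm)^2\to\frac13$. Near $a_\pm$, equation (5.6) converges to $W''=W/(1+W^2)^2$, whose solution with initial data $(1/\sqrt3,1/2)$ is $W_*$. This proves (iv). □

To measure displacements as small as $\tau$, we need a suitable definition of the position of an edge. Let
$$\Psi(t)=\frac{15}2\int_t^\infty\frac{s^3\,ds}{(1+s^2)^{7/2}},\qquad\Psi_\epsilon=\big(\Psi-\Psi(1/2\delta)\big)_+ .$$
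The factor $\frac{15}2$ makes $\Psi(0)=1$. For $1\le n\le n_*$, let $x_i^n$ be a median of the measure $\Psi_\epsilon(v^n/\delta)\,dr$ on $I_i$. By Lemma 5, $|x^n-z^n|\le C\epsilon$.

LEMMA 7. *For regular $n$,*
$$x_i^{n+1}-x_i^n=\tau\,\mathcal V_i(x^n)+o(1)\big(\tau+\sqrt{\tau D_n}\big),\tag{5.11}$$
*and $\mathcal F_{n+1}\le E(x^n)+o(1)$. Moreover,*
$$v^n(x_i^n)\le\delta,\qquad v^{n+1}(r)\ge c\min\Big(1,\frac{|r-x_i^{n+1}|-C\delta\sqrt\epsilon}\epsilon\Big)\quad\text{on }I_i.\tag{5.12}$$

*Proof.* Let $y_0,y_1$ be the $y$ coordinates of $x_i^n,x_i^{n+1}$. We have $\Psi(t)\le C(1+t)^{-3}$ and $1-\Psi(t)\le Ct^2$. By Lemma 6(ii) and (iii), both $\Psi_\epsilon(V)$ and $\Psi_\epsilon(W)$ are at bounded $L^1$ distance from $1_A$. So $y_0$ and $y_1$ are at bounded distance from the midpoint of $A$. With Lemma 6(ii), this gives (5.12).

To prove (5.11), we evaluate in two ways the integral
$$Z=\int_J2q^2WW'\Big(\frac1{(1+V^2)^2}-\frac1{(1+W^2)^2}\Big)dy .$$

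*Step 1: $Z$ measures the force.* Let $\hat P=W'^2+q^2/(1+W^2)-(1-\delta W)^2$. Differentiating and using (5.6) gives
$$Z=\hat P\big|_{\partial J}+2\int_J\mu W'^2dy-\int_J\frac{2qq'}{1+W^2}\,dy.\tag{5.13}$$
Since $q_0^2\to1$, we have $|\sigma(z_i^{n+1})|\le C\delta/\sqrt\epsilon\to0$. By (5.3), $\sigma=o(1)$ on $J$. The boundary term in (5.13) is therefore $o(\epsilon)$.

Along a subsequence, $x^n\to x$ and $u^n\to U\in\mathcal X_x$ in $L^1$, by the proof of Lemma 5. The functions $p^n$ are bounded, so the $f^n$ are uniformly Lipschitz. By (3.5), $f^n\to\Phi'(U)$ uniformly. The fluxes converge uniformly, and their limit equals $U_r$ off the edges and vanishes at every $x_i$. Passing to the limit in (5.3) shows that $U$ solves the Euler–Lagrange equation of $\mathcal B$. Hence $U=U_x$.

By Lemma 6, $u^n$ has bounded variation on $J$ and $(1+V^2)/(1+W^2)\to1$ uniformly. Also $2\beta\sigma_r=f_x(x_i)+o(1)$ on $J$. Thus
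$$\int_J\frac{2qq'}{1+W^2}\,dy=\frac{4\epsilon}\alpha\int_{J_i^{n+1}}2\beta\sigma_r\,u_r^n\,dr+o(\epsilon)=\frac{4\epsilon}\alpha f_x(x_i)[U_x]_i+o(\epsilon).$$

In the variable $s=\delta y$, the functions $v^{n+1}$ are uniformly Lipschitz. Since $\delta|A|\to0$, Lemma 6(ii) shows that any limit vanishes only at $s=0$. For $s\ne0$ the limit is a bounded solution of $-v_{ss}=1-v$, so it equals $1-e^{-|s|}$, and the convergence is locally $C^1$ there. Lemma 5(ii) controls the tails, and we obtain
$$\delta\int_JW'^2dy\to1,\qquad\delta\int_J(1-\delta W)^2dy\to1.\tag{5.14}$$
The middle term of (5.13) is therefore $4\epsilon(N-1)/x_i+o(\epsilon)$. Altogether,
$$Z=-4\epsilon\,\mathcal V_i(x^n)+o(\epsilon).\tag{5.15}$$

By (5.14), the edge energy of $v^{n+1}$ in $J$ tends to $\alpha m(x_i)$. The term of $\mathcal F_\epsilon(u^n,v^{n+1})$ containing $\nabla u^n$ contributes at most $C\int|\sigma u_r^n|\,dr=o(1)$ on $J$. Outside the intervals $J_i^{n+1}$, the edge energy is $O(\epsilon)$ and $u_r^n=\sigma+O(\epsilon)$. Hence $\mathcal F_{n+1}\le\mathcal F_\epsilon(u^n,v^{n+1})\to E(x)$.

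*Step 2: $Z$ measures the displacement.* On $J\setminus Y$ the integrand of $Z$ is $O(\epsilon\delta\kappa)$, so this set contributes $O(\kappa\sqrt\epsilon)$. By Lemma 6, $\int_Yd^2(1+W)^{-5}\le C\kappa^2$. Taylor expansion therefore gives
$$Z=\int_Y\frac{8q^2W^2W'}{(1+W^2)^3}\,d(y)\,dy+o(\kappa).$$
This integrand and $\Psi'(W)d$ are both bounded by $C\kappa W^2(1+W)^{-5}$. By Lemma 6(ii), the points at distance more than $R$ from $a_\pm$ contribute at most $C\kappa(R^{-2}+o(1))$ to their integrals. Within distance $R$ of $a_\pm$, Lemma 6(i) and (iv) give
$$q^2W'=\operatorname{sign}(y-y_0)\frac W{\sqrt{1+W^2}}+o(1).$$
Letting $\epsilon\to0$ and then $R\to\infty$, we find
$$Z=-\frac{16}{15}\int_Y\operatorname{sign}(y-y_0)\,\Psi'(W)\,d(y)\,dy+o(\kappa),$$
where the integral is $O(\kappa)$.

Replacing $\Psi'(W)d$ by $\Psi_\epsilon(W)-\Psi_\epsilon(V)$ changes this integral by $O(\kappa^2+\kappa\delta^2)$. By the definition of the medians,
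$$\int_Y\operatorname{sign}(y-y_0)\big(\Psi_\epsilon(W)-\Psi_\epsilon(V)\big)dy=2\int_{y_0}^{y_1}\Psi_\epsilon(W)\,dy=(2+o(1))(y_1-y_0).$$
Thus $Z=-\frac{32}{15}(y_1-y_0)+o(\kappa)$. Comparison with (5.15) gives
$$y_1-y_0=\tfrac{15}8\epsilon\,\mathcal V_i(x^n)+o(\epsilon+\kappa).$$
Multiplying by $2\epsilon\delta$ yields (5.11). □

THEOREM 2. *Assume (2.3) and $h\in BV\cap L^\infty$, and let the data be one-dimensional or radial. Let $x(t)$, $0\le t\le T$, be a solution of (5.1) in the admissible set, and let $u^0$ be well prepared at $x(0)$. Then, for any numbers of inner iterations,*
$$\|u^n-U_{x(n\tau)}\|_{L^1}+|\mathcal F_n-E(x(n\tau))|+\operatorname{dist}_{\mathcal H}\big(\{v^n\le\tfrac12\},K_{x(n\tau)}\big)\to0$$
*as $\epsilon\to0$, uniformly for $1\le n\le T/\tau$. Here $\operatorname{dist}_{\mathcal H}$ is the Hausdorff distance.*

*If $x(t)$ is admissible for all $t\ge0$ and tends to an admissible strict local minimizer of $E$, then the convergence is uniform over all $n\ge1$.*

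*Proof.* Let $\mathcal K$ be the closure of the trajectory. The number of irregular indices below $n_*$ is at most $\nu:=C/(\epsilon^{1/4}\delta)$, and $\tau\nu\to0$. We first show that these indices produce a total displacement $o(1)$.

For $1\le j<j'\le n_*$, put $s=\sum_{j\le l<j'}\sqrt{D_l}$. Split the steps from $j$ to $j'$ into at most $1+Cs$ blocks such that, within each block and before its last step, $v$ changes by less than $\frac14$ on every $I_i$. This is possible by (5.5). By Lemma 5(i) and (ii), the edges move by $O(\epsilon)$ during each block. Hence
$$|x^{j'}-x^j|\le C\epsilon(1+s).\tag{5.16}$$
Suppose in addition that $j-1$ and $j'$ are regular. Then $v^j(x_i^{j'})\le\delta+Cs$, by (5.5) and (5.12). Using the lower bound in (5.12) when $s$ is small, and (5.16) otherwise, we get
$$|x^{j'}-x^j|\le C\delta\sqrt\epsilon+C\epsilon s.\tag{5.17}$$
Apply (5.17) to each maximal run of irregular indices, and (5.16) to a possible initial and final run. By the Cauchy–Schwarz inequality, the total displacement is at most
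$$C\epsilon+C\nu\delta\sqrt\epsilon+C\epsilon\sqrt\nu\le C\epsilon^{1/4}+C(\epsilon^{7/4}/\delta)^{1/2}\to0 .$$

Now sum (5.11) over the regular indices. Since $\sum_{j\le T/\tau}\sqrt{\tau D_j}\le C\sqrt T$,
$$x^n=x(0)+\tau\sum_{j=1}^{n-1}\mathcal V(x^j)+o(1)\qquad\text{for }n\le\min(n_*,T/\tau).$$
By Lemma 4 and Gronwall's inequality, $x^n-x(n\tau)\to0$ uniformly in this range. In particular $n_*>t_0/\tau$ for some $t_0\in(0,T]$ that depends only on $T$, $\lambda$ and a bound for $\mathcal V$.

For every $n\le t_0/\tau$, either $n\le\nu+1$ or one of the preceding $\nu+1$ indices is regular. Lemma 7 and the monotonicity of $\mathcal F_n$ then give $\mathcal F_n\le E(x(n\tau))+o(1)$. Lemma 5 now yields all three convergences for $n\le t_0/\tau$. The iterate with index $\lfloor t_0/\tau\rfloor$ is well prepared at $x(t_0)$, so finitely many repetitions reach time $T$.

For the last assertion, let $x^\infty$ be the limit. Take $\gamma<\lambda/4$ so small that $E(x)>E(x^\infty)$ for $0<|x-x^\infty|\le2\gamma$. Choose $T$ such that $|x(t)-x^\infty|<\gamma/2$ for $t\ge T$ and
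$$E(x(T))<\min\Big\{E(x^\infty)+\gamma,\ \min_{\gamma\le|x-x^\infty|\le2\gamma}E(x)\Big\}.$$
Restart at time $T$. By Lemma 5, $E(z^n)\le E(x(T))+o(1)$, and $z^n$ moves by $O(\epsilon)$ in each step. So $z^n$ never leaves the $\gamma$-neighborhood of $x^\infty$, and $n_*=\infty$. Lemma 5(iv) bounds both $|\mathcal F_n-E(x^\infty)|$ and $\|u^n-U_{z^n}\|^2_{L^1}$ by $C\gamma+o(1)$ for all later $n$. Since $\gamma$ is arbitrary, the proof is complete. □

Theorem 2 shows that Theorem 1 has the correct dependence on $\epsilon$ and $o_\epsilon$. It also shows that a stopping rule with a fixed tolerance, of the form used in [7], is triggered before the edges have moved.

COROLLARY 1. *In the setting of Theorem 2, suppose that $\mathcal V(x(0))\ne0$. Such data exist in every dimension.*

(a) *There are $\gamma,T_1>0$ such that, for small $\epsilon$, all iterates with $1\le n\le T_1/\tau$ satisfy $\mathcal R_n>\gamma$ and $\operatorname{osc}u^n\le C\sqrt{\epsilon/o_\epsilon}$.*

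(b) *If the algorithm is stopped as soon as $\|u^{n+1}-u^n\|_{L^2}<\varepsilon_1\|u^n\|_{L^2}$, with $\varepsilon_1>0$ fixed, then its output tends to $U_{x(0)}$ in $L^1$ as $\epsilon\to0$.*

*Proof.* (a) The bound on the oscillation is in Lemma 5(iv). Let $\mathcal V_i(x(0))\ne0$. Choose $\xi(r)$, supported in $0<r<1$, equal to a nonzero constant near $x_i(0)$ and to zero near the other edges. If $e_\epsilon$ denotes the density of the regularizer in (2.2), then
$$\mathcal I(u,v;\xi)=\int_0^1\Big(-u\,(\Phi'(u)\xi m)_r+2\big(\beta(v^2+\delta^2)u_r^2+\alpha\epsilon v_r^2\big)m\xi_r-e_\epsilon\,(m\xi)_r\Big)dr .$$
Let $n\tau\to t\le T_1$, with $T_1$ small, and let $U=U_{x(t)}$. Since $\mathcal F_n\to E(x(t))$, all the lower bounds used in (5.4) are asymptotically equalities. Hence
$$e_\epsilon\,dr\rightharpoonup\beta U_r^2\,dr+\alpha\sum_j\delta_{x_j(t)},$$
where $\delta_{x_j(t)}$ is a Dirac mass. Away from the edges, $u_r^n\to U_r$ in $L^2$ and the edge energy vanishes in the limit. The functions $\Phi'(u^n)$ are uniformly Lipschitz and converge uniformly. So $\mathcal I(u^n,v^n;\xi)$ tends to (5.2), which equals $\alpha\,\xi(x_i)m(x_i)\mathcal V_i(x(t))$. This is bounded away from zero for $t\le T_1$.

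(b) There are two consecutive regular indices not exceeding $2\nu+2=o(1/\tau)$. At regular indices $u^n$ is uniformly bounded, by Lemmas 5 and 6(i). Both iterates therefore tend to $U_{x(0)}\ne0$ in $L^2$. So the algorithm stops at an index $o(1/\tau)$, and Theorem 2 applies.

To obtain examples, take $h$ supported in a small ball about the origin, $k=1$ and $g=H1_{\{r<1/2\}}$. Then $x=\frac12$ is admissible, with $U_x=1_{\{r<1/2\}}$ and $f_x=0$. For $N\ge2$ we have $\mathcal V(\frac12)=-2(N-1)\ne0$. For $N=1$, no step function with its jump at a nearby point $x\ne\frac12$ is mapped to $g$, so $E(x)>E(\frac12)$. Hence $\mathcal V\ne0$ at some nearby admissible point. □

**6. Summary.** We studied alternate minimization for Mumford–Shah deconvolution in the continuum, in the limit $\epsilon\to0$ with $\epsilon^3\ll o_\epsilon\ll\epsilon$. Geodesic convexity on a helicoid gave an iteration bound of order $\epsilon^{-2}o_\epsilon^{-1/2}$ for arbitrary images, under bounds on the initial energy and the gray values. For well-prepared one-dimensional and radial data, the iteration was identified as a time discretization of the Mumford–Shah gradient flow with step $\frac{15}4\epsilon^2\sqrt{o_\epsilon}$, as long as the edges remain admissible. This shows that the order of the bound is optimal. The law of motion without symmetry, and the range $o_\epsilon=O(\epsilon^3)$, are not covered by these results.
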